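# The Exact Approximation Threshold of Maximum-Likelihood Polytree Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Polytrees are Bayesian networks whose skeleton is a forest. Dasgupta (1999) showed that the Chow–Liu tree approximates the negative log-likelihood of the best polytree within a logarithmic factor, and asked for an algorithm with a better guarantee. We settle this question for every fixed in-degree bound $k\ge2$. On binary data, the Chow–Liu tree is within a factor 2 of every polytree, whatever its in-degree, and approximating the best $k$-polytree within $2-\varepsilon$ is NP-hard. On arbitrary alphabets, it is within a factor $k$ of every $k$-polytree, and $k-\varepsilon$ is NP-hard. In both settings its ratio is therefore exactly optimal unless P = NP. We also show that on alphabets of size $r$ its worst-case ratio against unrestricted polytrees is $\Theta(\log\log r/\log\log\log r)$, regardless of the number of variables.

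## 1 Introduction

Learning the structure of a Bayesian network from data is a basic problem in machine learning. When every variable has at most one parent, a maximum spanning tree computation finds the structure of highest likelihood (Chow and Liu, 1968). Polytrees extend this class by letting several causes share an effect, and they retain fast exact inference (Pearl, 1988).

Let $(X_v)_{v\in V}$ be $n$ discrete variables, distributed as a uniformly random row of a given data set. A **polytree** $G$ is a directed graph on $V$ whose underlying undirected graph, the **skeleton**, is a forest. Write $\Pi_v$ for the parents of $v$. We call $G$ a **$k$-polytree** if every $|\Pi_v|\le k$, and a **branching** if every $|\Pi_v|\le1$. The **cost** of $G$ is its negative log-likelihood per sample,
$$\mathrm{cost}(G)=\sum_v H(X_v\mid X_{\Pi_v}).$$
The problems **PT** and **PT($k$)** ask for a polytree and a $k$-polytree of minimum cost. We write CL for the cost of the Chow–Liu tree, which is the minimum over branchings. Logarithms are natural unless a base is shown.

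Dasgupta (1999) proved that CL is within a factor $1+\frac12\log_2 n$ of the optimum. He also proved the factor $\frac72+\frac12\log_2(H_{\max}/H_{\min})$, in terms of the largest and smallest entropy of a variable. On the negative side, he showed that PT(2) is NP-hard to approximate within some constant $c>1$. He asked whether giving nodes several parents, perhaps through linear programming, can yield a better guarantee than the Chow–Liu tree.

We show that for PT($k$) it cannot, and that the guarantee of the Chow–Liu tree is much better than was known. Table 1 lists the results.

| Variables | In-degree | Chow–Liu ratio | NP-hard factor |
|---|---|---|---|
| binary | fixed $k\ge2$ | $2$ | $2-\varepsilon$ |
| arbitrary | fixed $k\ge2$ | $k$ | $k-\varepsilon$ |
| binary | unbounded | $2$ | not addressed |
| $r$ values | unbounded | $\Theta(\log\log r/\log\log\log r)$ | not addressed |

*Table 1: Results of this paper.*

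Dasgupta's paper is the closest earlier work. It argues that the logarithmic factor is tight, using a binary tree of exclusive-ors of rare bits. Our bounds correct that claim: reversing all arcs of that tree gives a branching of at most twice the cost. Gaspers et al. (2015), Grüttemeier et al. (2021) and Harviainen et al. (2026) study exact, parameterized and approximation algorithms for maximizing a sum of local scores. A multiplicative guarantee for a maximized score does not give one for the cost. Bhattacharyya et al. (2021) and Choo et al. (2024) study the sample complexity of learning trees, and of learning polytrees with a known skeleton.

Section 2 defines the quantities we use, and Section 3 gives their properties. Section 4 derives the guarantees for the Chow–Liu tree, and Section 5 gives the matching hardness results. Appendices A, B and C contain the proofs for Sections 3, 4 and 5.

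## 2 Information Quantities on a Polytree

We need the following notions for both entropy and set coverage. We therefore define them for any normalized, monotone, submodular function $f$ on $V$.

**Conditional gain and mutual information.** Put $f(A\mid B)=f(A\cup B)-f(B)$ and $I_f(A;B\mid C)=f(A\mid C)-f(A\mid B\cup C)$. We omit $C$ when it is empty. We use two facts from Iyer et al. (2021). First, $0\le I_f(A;B\mid C)\le\min\{f(A),f(B)\}$. Second, if the nodes are sets and $f(A)=|\bigcup A|$, then $I_f(A;B)=|\bigcup A\cap\bigcup B|$. Define $\mathrm{cost}_f(G)=\sum_v f(v\mid\Pi_v)$.

**Synergy.** This is the information that the parents give jointly, minus what they give separately:
$$S_v=I_f(v;\Pi_v)-\sum_{p\in\Pi_v}I_f(v;p).$$
For two parents it is the interaction information of McGill (1954).

**Loss.** This is the information in the parents that does not reach the child:
$$D_v=\sum_{p\in\Pi_v}f(p)-I_f(v;\Pi_v)=\sum_{p\in\Pi_v}f(p)-f(v)+f(v\mid\Pi_v).$$

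**Waste.** An arc $p\to v$ can carry at most $\min\{f(p),f(v)\}$. The unused capacity at $v$ is
$$\omega_v=\sum_{p\in\Pi_v}\min\{f(p),f(v)\}-I_f(v;\Pi_v).$$

## 3 Properties of the Information Quantities

Let $G^\circ$ be a branching obtained by rooting each tree of the skeleton of $G$ and directing its edges away from the root. The proofs for this section are in Appendix A.

**Synergy.** The advantage of $G$ over $G^\circ$ is its total synergy.

**Lemma 1.** *We have $\mathrm{cost}_f(G^\circ)=\mathrm{cost}_f(G)+\sum_vS_v$. At every node, $S_v+D_v=\sum_{p\in\Pi_v}f(p\mid v)$ and $D_v\ge f(\Pi_v\mid v)\ge 0$.*

**Loss.** A local bound on synergy in terms of loss gives a global guarantee. The same holds when loss is measured by another potential.

**Lemma 2.** *Let $C\ge0$, and suppose that numbers $\Phi(v)\ge f(v)$ satisfy*
$$S_v\le\sum_{p\in\Pi_v}\Phi(p)-\Phi(v)+C f(v\mid\Pi_v)\qquad\text{for all }v.$$
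*Then $\mathrm{cost}_f(G^\circ)\le(1+C)\,\mathrm{cost}_f(G)$. In particular, this holds if $C\ge1$ and $S_v\le CD_v$ for all $v$.*

**Waste.** The next identity supplies our lower bounds. Let $\kappa(\theta)$ be the number of components of the skeleton restricted to $\{v:f(v)>\theta\}$.

**Lemma 3.** *We have $\omega_v\ge0$ and $\mathrm{cost}_f(G)=\sum_v\omega_v+\int_0^\infty\kappa(\theta)\,d\theta$. If $p\in\Pi_v$ and $f(p)\ge f(v)$, then $\omega_v\ge f(v\mid p)$.*

## 4 Guarantees for the Chow–Liu Tree

We now take $f$ to be entropy. The proofs are in Appendix B.

**Bounded in-degree.** With at most $k$ parents, Lemma 1 gives $S_v\le(k-1)D_v$. Lemma 2 then gives the following.

**Corollary 4.** *For $k\ge2$ and every $k$-polytree $G$, $\mathrm{CL}\le k\cdot\mathrm{cost}(G)$.*

**Binary variables.** Here the inequality for two parents holds for any number of parents.

**Theorem 5.** *For any binary random variables $Y,X_1,\dots,X_m$,*
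$$\sum_iH(X_i\mid Y)\le2\Big(\sum_iH(X_i)-I(Y;X_1,\dots,X_m)\Big).\tag{1}$$
*Consequently, on binary data, $\mathrm{CL}\le2\cdot\mathrm{cost}(G)$ for every polytree $G$.*

To see that 2 is tight, take independent fair coins $Y_0,Z_1,\dots,Z_t$ and put $Y_i=Y_{i-1}\oplus Z_i$. These $2t+1$ variables are pairwise independent, so CL is $2t+1$ bits. The defining 2-polytree costs $t+1$ bits.

**General alphabets.** Inequality (1) fails on large alphabets, but the ratio grows very slowly.

**Theorem 6.** *Suppose every variable takes at most $r$ values, and let $R\ge3$ be an integer with $R^R\ge\ln(2r)$. Then $\mathrm{CL}\le(10R+21)\,\mathrm{cost}(G)$ for every polytree $G$. The worst-case ratio over such data is $\Theta(\log\log r/\log\log\log r)$.*

Since the distribution is empirical, $r$ can always be taken to be at most the sample size.

## 5 Hardness of the Optimization Problems

**Theorem 7.** *Fix $k\ge2$ and $\varepsilon>0$. The input is an explicitly listed data set.*

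*(a) It is NP-hard to approximate PT($k$) within $2-\varepsilon$, even when all variables are binary.*

*(b) It is NP-hard to approximate PT($k$) within $k-\varepsilon$, even when the alphabet size depends only on $k$ and $\varepsilon$.*

The two parts match Theorem 5 and Corollary 4. Both are proved in Appendix C from one layered family of sets, with a variable for each set.

A set can be explained cheaply in two ways. Its parents can partition it, or it can have a superset as a parent. A satisfying assignment lets us use partitions on all levels, so that essentially only the lowest level is paid for. In an unsatisfiable instance, long chains of partitions collide, and almost every set must take a superset as a parent. Each such choice wastes a little, and the total waste is nearly 2 or $k$ times the cost in the satisfiable case.

## 6 Conclusion

The approximation threshold of PT($k$) is 2 on binary data and $k$ in general, and the Chow–Liu tree attains both. On every fixed alphabet, that tree is a constant-factor approximation to unrestricted polytrees. Our reduction uses the in-degree bound, so it leaves open whether $2-\varepsilon$ is hard for binary PT with unbounded in-degree. The exact Chow–Liu ratio for each $r\ge3$ is also open.

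## Appendix A: Proofs for Section 3

For any $p\in\Pi_v$, the chain rule starting from $p$ gives
$$I_f(v;\Pi_v)\le I_f(v;p)+\sum_{q\in\Pi_v\setminus\{p\}}\min\{f(q),f(v)\}.\tag{2}$$
Dasgupta (1999) uses a bound of this form to charge deleted arcs.

### A.1 Proof of Lemma 1

The cost of $G$ is $\sum_vf(v)-\sum_vI_f(v;\Pi_v)$. Since $I_f$ is symmetric, the cost of $G^\circ$ is $\sum_vf(v)-\sum_v\sum_{p\in\Pi_v}I_f(v;p)$. Subtracting gives the first claim.

Next, $S_v+D_v=\sum_p(f(p)-I_f(v;p))=\sum_pf(p\mid v)$. Subadditivity gives $D_v\ge f(\Pi_v)-I_f(v;\Pi_v)=f(\Pi_v\mid v)$. ∎

### A.2 Proof of Lemma 2

Insert the nodes in topological order. The potential is the sum, over the current components of the skeleton, of the largest value of $\Phi$ in the component.

When $v$ arrives, its parents lie in distinct components, which merge with $v$. There are two cases.

- If $v$ attains the maximum of the merged component, the potential drops by at least $\sum_p\Phi(p)-\Phi(v)\ge S_v-Cf(v\mid\Pi_v)$.
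- Otherwise the maximum lies in the old component of some parent $p$. The potential drops by at least $\sum_{q\ne p}f(q)$, which is at least $S_v$ by (2).

The potential starts at zero and ends nonnegative, so the drops sum to at most zero. Hence $\sum_vS_v\le C\,\mathrm{cost}_f(G)$, and Lemma 1 applies. For the last claim take $\Phi=Cf$. ∎

### A.3 Proof of Lemma 3

In a forest, the number of components is the number of nodes minus the number of edges. Therefore
$$\int_0^\infty\kappa(\theta)\,d\theta=\sum_vf(v)-\sum_v\sum_{p\in\Pi_v}\min\{f(p),f(v)\},$$
which gives the identity. By (2), $\omega_v\ge\min\{f(p),f(v)\}-I_f(v;p)$ for every parent $p$. This gives both inequalities. ∎

## Appendix B: Proofs for Section 4

We repeatedly use Gibbs' inequality: $H(Z)\le\mathbb E\ln(1/\rho(Z))$ for every nonnegative $\rho$ of total mass at most 1. Write $X=(X_1,\dots,X_m)$. Let $K(y\mid x)$ be the conditional law of $Y$, extended arbitrarily to $x$ outside the support.

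### B.1 Proof of Theorem 5 (Binary Variables)

A *product function* is a function $u(x)=\prod_iu_i(x_i)$ with all $u_i\ge0$. Norms are Euclidean.

**Lemma 8.** *Let $\nu$ be a product distribution on $\{0,1\}^m$, and let $\nu=f_0+f_1$ with $f_0,f_1\ge0$. There are product functions $u^0\ge f_0$ and $u^1\ge f_1$ with $\|u^0\|+\|u^1\|\le1$.*

We first deduce the theorem. Let $\nu$ be the product of the marginals of $X$, let $f_y=K(y\mid\cdot)\,\nu$, and put $\lambda_y=\|u^y\|$. For each $y$ that occurs, $(u^y/\lambda_y)^2$ is a product distribution. Since $\lambda_0+\lambda_1\le1$, two applications of Gibbs' inequality give
$$\sum_iH(X_i\mid Y)\le2\,\mathbb E\ln\frac{\lambda_Y}{f_Y(X)}\le2\Big(-H(Y)+H(Y\mid X)+\sum_iH(X_i)\Big).$$
This is (1). By Lemma 1 it says $S_v\le D_v$, so Lemma 2 applies with $C=1$.

*Proof of Lemma 8.* Discard constant coordinates. If $m\le1$, take $u^y=f_y$. Otherwise relabel and rescale so that
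$$\nu(x)=\prod_it_i^{x_i},\qquad 1\ge t_1\ge\dots\ge t_m>0.$$
We must bound the sum of the two norms by $Z=\prod_i(1+t_i)$.

**Case 1: $(1+t_1)^2\le Z$.** Put $s=\sqrt Z-1\ge t_1$. If $s\ge1$, take $u^0=u^1=\nu$. Then $2\|\nu\|\le2\sqrt Z\le Z$.

Suppose $s<1$. For $\beta\in[s,1]$, the product function $u_\beta(x)=\beta\prod_i(t_i/\beta)^{x_i}$ equals $\beta$ at $0$ and is at least $\nu$ elsewhere. On $[0,\beta]$, the function $\ln(1+t^2/\beta^2)$ is convex and $\ln(1+t)$ is concave. Both vanish at $0$, so their ratio is nondecreasing. Since every $t_i\le s$,
$$\sum_i\ln(1+t_i^2/\beta^2)\le\frac{\ln(1+s^2/\beta^2)}{\ln(1+s)}\ln Z=2\ln(1+s^2/\beta^2).$$
Thus $\|u_\beta\|\le\beta+s^2/\beta$.

For $f_y$ use $\beta=\max\{f_y(0),s\}$. The resulting bound is a convex function of $f_y(0)\in[0,1]$. Since $f_0(0)+f_1(0)=1$, the two bounds sum to at most $2s+(1+s^2)=Z$.

**Case 2: $(1+t_1)^2>Z$.** Define $t$ by $1+t=\prod_{i\ge2}(1+t_i)$. Then $\sum_{i\ge2}t_i\le t<t_1$.

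We claim that for each $\beta\in[0,1]$ there is a product function $w_\beta$ of $x'=(x_2,\dots,x_m)$ such that
$$w_\beta(0)\ge\beta,\qquad w_\beta(x')\ge\prod_{i\ge2}t_i^{x_i}\ \ (x'\ne0),\qquad\|w_\beta\|^2\le\beta^2+\Big(\sum_{i\ge2}t_i\Big)^2.$$
For one coordinate take $(\beta,t_2)$. For the induction step, put $p=t_2$, $q=\sum_{i\ge3}t_i$ and $\alpha=\max\{\beta,\sqrt{pq}\}\le1$. Tensor $(1,p/\alpha)$ with the function for $\alpha$ on the remaining coordinates. The pointwise bounds hold, and the squared norm is at most
$$(1+p^2/\alpha^2)(\alpha^2+q^2)=\alpha^2+p^2+q^2+p^2q^2/\alpha^2\le\beta^2+(p+q)^2.$$
This proves the claim.

For $a,b\in[0,1]$, let $F(a,b)$ be the minimum of $\frac12(U_0+U_1+V_0+V_1)$ over nonnegative numbers satisfying
$$\sqrt{U_0V_0}\ge a,\quad\sqrt{U_1V_0}\ge bt_1,\quad\sqrt{U_0V_1}\ge t,\quad\sqrt{U_1V_1}\ge t_1t,\quad V_1\ge t^2V_0.$$
These constraints define a convex set of tuples $(a,b,U,V)$, so $F$ is convex.

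Given a minimizer, set $\beta=t\sqrt{V_0/V_1}\le1$ and $u(x)=\sqrt{U_{x_1}V_1}\,w_\beta(x')/t$. Then $u(0,0)\ge a$ and $u(1,0)\ge bt_1$. Also $u\ge\nu$ wherever $x'\ne0$, and
$$\|u\|\le\sqrt{(U_0+U_1)(V_0+V_1)}\le F(a,b).$$
Take $a=f_0(0,0)$ and $b=f_0(1,0)/t_1$. It remains to show $F(a,b)+F(1-a,1-b)\le(1+t_1)(1+t)$. By convexity it suffices to check the corners. The following points are feasible because $t\le t_1\le1$.

| $(a,b)$ | $U$ | $V$ | Bound on $F$ |
|---|---|---|---|
| $(1,0)$ | $(1,\,t_1t)$ | $(1,\,t_1t)$ | $1+t_1t$ |
| $(0,1)$ | $(t,\,t_1)$ | $(t_1,\,t)$ | $t_1+t$ |
| $(1,1)$ | $(1,\,t_1^2)$ | $(1,\,t^2)$ | $1+t_1$ |
| $(0,0)$ | $(t,\,tt_1^2)$ | $(0,\,t)$ | $t(1+t_1)$ |

For each pair of opposite corners, the bounds sum to $(1+t_1)(1+t)=Z$. ∎

### B.2 Proof of Theorem 6 (Upper Bound)

**Lemma 9.** *If any two points in the support of a random vector $Z$ differ in at most $\Delta$ coordinates, then $\sum_iH(Z_i)\le\Delta H(Z)$.*

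*Proof.* Let $z$ have probability $a>0$, and put $\delta_i=\Pr[Z_i\ne z_i]$. Then $\delta_i\le1-a$ and $\sum_i\delta_i\le\Delta(1-a)$. Convexity of $-\ln(1-\delta)$ gives $\sum_i-\ln(1-\delta_i)\le\Delta\ln(1/a)$. Average over $z$. ∎

Put $A=2R+5$ and $C=10R+20$, and define
$$\psi(s)=3\sum_{j=0}^R\min\{s,R^j\},\qquad\phi(s)=As+\psi(s)+(C/2+2)(1-e^{-s}).$$
The function $\phi$ is concave, vanishes at $0$, and has slopes in $[A,C]$. Let
$$\Phi(Z)=\min_\rho\mathbb E\,\phi\big(\ln(1/\rho(Z))\big),$$
where $\rho$ ranges over distributions on the support of $Z$. Then $\Phi(Z)\ge H(Z)$. By Lemmas 1 and 2, it suffices to prove
$$\sum_iH(X_i\mid Y)\le\sum_i\Phi(X_i)-\Phi(Y)+C\,H(Y\mid X)\tag{3}$$
whenever $Y$ takes at most $r$ values.

Let $\nu_i$ attain $\Phi(X_i)$, and call one of its most likely values $0$. Let $\nu=\bigotimes_i\nu_i$, and let $N(x)$ count the nonzero coordinates of $x$. Put
$$s_i=\ln\frac1{\nu_i(X_i)},\qquad\bar s=\sum_is_i,\qquad q=\mathbb E_\nu N,\qquad\epsilon=\nu(N\ge2).$$
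Every nonzero coordinate has $s_i\ge\ln2$. Any two nonzero coordinates satisfy
$$\ln(1/\epsilon)\le s_i+s_{i'}.\tag{4}$$

If $N(X)\ge R+2$, call *heavy* the $R$ nonzero coordinates with the largest $s_i$, breaking ties by index. Call the other nonzero coordinates *light*. If $N(X)\le R+1$, no coordinate is light. Let $\sigma$ be the sum of $s_i$ over the light coordinates.

**Step 1: the left side of (3).** Let $X'$ be $X$ with its light coordinates set to $0$. Let $X''$ be $X$ with all other coordinates set to $0$. The pair $(X_i',X_i'')$ determines $X_i$.

The vector $X'$ is a function of $X$ and has at most $R+1$ nonzero coordinates. Lemma 9, applied conditionally on $Y$, gives $\sum_iH(X_i'\mid Y)\le(2R+2)H(X\mid Y)$.

For $X_i''$, apply Gibbs' inequality with the distribution proportional to $1$ at $0$ and to $\epsilon\nu_i(x)$ at $x\ne0$. This gives
$$\sum_iH(X_i'')\le\epsilon q+\mathbb E\sum_{i\text{ light}}\big(s_i+\ln(1/\epsilon)\big)\le\epsilon q+3\,\mathbb E\sigma.$$
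The last step averages (4) over pairs of light coordinates, of which there are either none or at least two. Hence
$$\sum_iH(X_i\mid Y)\le(2R+2)H(X\mid Y)+\epsilon q+3\,\mathbb E\sigma.\tag{5}$$

**Step 2: the right side of (3).** Define
$$\pi(y)=\frac{\epsilon}{2r}+\sum_x\nu(x)K(y\mid x),\qquad c=\ln\frac1{K(Y\mid X)},\qquad\xi=\bar s+c+\ln\pi(Y).$$
For each $y$, the function $x\mapsto\nu(x)K(y\mid x)/\pi(y)$ has total mass at most 1. Therefore $\xi\ge0$ and $\mathbb E\xi\ge H(X\mid Y)$.

Let $\rho$ be $\pi$ normalized. Then $\ln(1/\rho(Y))\le\bar s+c+\epsilon/2-\xi$. The slope bounds on $\phi$ give
$$\Phi(Y)\le\mathbb E\big[\phi(\bar s)+C(c+\epsilon/2)-A\xi\big].$$
So the right side of (3) is at least
$$\mathbb E\Big[\sum_i\phi(s_i)-\phi(\bar s)+A\xi\Big]-C\epsilon/2.\tag{6}$$

**Step 3: the exponential term of $\phi$.** The quantity $\Gamma=\sum_i(1-e^{-s_i})-(1-e^{-\bar s})$ is nondecreasing in each $s_i$. Since $s_i\ge\ln(1/\nu_i(0))$,
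$$\Gamma\ge q-\nu(N\ge1)\ge\max\{\epsilon,q-1\}.$$
Considering $q\le2$ and $q\ge2$ separately, we also get $\Gamma\ge\epsilon q/2$. Hence $(C/2+2)\Gamma\ge C\epsilon/2+\epsilon q$.

**Step 4: the term $\psi$.** We claim that $\sum_i\psi(s_i)-\psi(\bar s)+3\xi\ge3\sigma$. Each summand of $\psi$ is subadditive, so we may assume that light coordinates exist. Let $s^*$ be the largest light $s_i$.

If $s^*\le R^R$, let $\theta$ be the least of $1,R,\dots,R^R$ that is at least $s^*$. Since $s^*\ge\ln2$, we have $\theta\le Rs^*$. Thus
$$\sum_i\min\{s_i,\theta\}-\min\{\bar s,\theta\}\ge Rs^*+\sigma-\theta\ge\sigma.$$
If $s^*>R^R\ge\ln(2r)$, use $\xi\ge\bar s-\ln(1/\epsilon)-\ln(2r)$. By (4), two heavy coordinates pay for $\ln(1/\epsilon)$. A third pays for $\ln(2r)$. Hence $\xi\ge\sigma$, and the claim follows.

By Steps 3 and 4, expression (6) is at least $(A-3)\mathbb E\xi+\epsilon q+3\mathbb E\sigma$. This is at least the right side of (5), which proves (3). ∎

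### B.3 Proof of Theorem 6 (Lower Bound)

We iterate a ramp secret sharing scheme (Blakley and Meadows, 1984). In $\mathbb F_2^k$, let $F_t$ be the span of the $t$-th unit vector, and let $F_*$ be the subspace of even-weight vectors. For each string $s\in[k]^j$ with $0\le j\le k-1$, put
$$E_s=F_{s_1}\otimes\dots\otimes F_{s_j}\otimes F_*^{\otimes(k-1-j)}.$$
Let $X_s$ be the restriction to $E_s$ of one uniformly random linear functional. The joint entropy of several variables, in bits, is the dimension of the sum of their subspaces.

Distinct $E_s$ intersect trivially, so the variables are pairwise independent. Hence, in bits,
$$\mathrm{CL}=\sum_{j=0}^{k-1}k^j(k-1)^{k-1-j}=k^k-(k-1)^k.$$
For $|s|<k-1$, the variables $X_{s1},\dots,X_{sk}$ determine $X_s$. So some polytree costs $k^{k-1}$ bits. The ratio is at least $(1-1/e)k$, and every alphabet has size at most $2^{k^k}$. Take the largest $k$ with $2^{k^k}\le r$. ∎

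## Appendix C: Proofs for Section 5

We reduce from Label Cover, in the following form (Arora et al., 1998; Raz, 1998; Feige, 1998).

> For every $\zeta>0$ there are a constant $d$ and a finite set $\Sigma$ for which the following is NP-hard. The input is a simple, left-regular bipartite graph with left side $U$ and all degrees in $[1,d]$, together with a map $\pi_{uy}:\Sigma\to\Sigma$ for each edge $uy$. A labeling $o$ satisfies $uy$ if $\pi_{uy}(o_u)=o_y$. One must distinguish the YES case, in which some labeling satisfies all edges, from the NO case, in which every labeling satisfies less than a $\zeta$ fraction.

Fix $k\ge b\ge2$ and $\delta\in(0,1)$, and take $\zeta=\delta/k$. In the NO case we have:

**(LC)** For any labeling of any $U^*\subseteq U$ with $|U^*|\ge\delta|U|$, some right vertex receives $k+1$ distinct projected labels from its neighbors in $U^*$.

Indeed, otherwise giving each right vertex its most frequent projected label would satisfy a $\delta/k$ fraction of the edges.

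### C.1 The Set System

The construction has two further parameters, $B\ge k$ and $M\ge2$. The cells play the role of the partition systems of Feige (1998).

**Cells.** Let $y$ be a right vertex with neighborhood $N(y)$. For every family $(\sigma_\beta)_{\beta\in\Sigma}$ of bijections $N(y)\to\{1,\dots,|N(y)|\}$, create a cell. Its *owners* are $N(y)$, and its *versions* are $1,\dots,|N(y)|$. An owner $u$ with label $o$ *requests* version $\sigma_{\pi_{uy}(o)}(u)$.

Give each $u$ at least one private cell, with one owner and one version. Choose their number so that every $u$ owns the same fixed power of $b$ cells. Finally, take $b^k$ copies of the whole collection. Each $u$ now owns $b^g$ cells, which we list copy by copy. Here $g\ge k$ does not depend on $B$ or $M$.

**Gadget sets.** Each cell is a disjoint copy of $([b]^B)^d$, so each of its points consists of $d$ strings of length $B$. Let $\Omega$ be the union of the cells. There are three kinds of gadget sets.

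- The *prefix set* $Q(c,a,s)$ consists of the points of cell $c$ whose $a$-th string begins with $s$. Here $a$ is a version of $c$ and $1\le|s|\le B$. It is a *leaf* if $|s|=B$.
- A *pattern set* is a union $\bigcup_{c\in J}Q(c,a_c,t)$ with $t\in[b]$. Here $J$ is an aligned interval of length $b^e$, $1\le e\le g$, in the list of some $u$. The $a_c$ are the versions that $u$ requests under one label.
- The *target* $T_u$ is the union of the cells of $u$.

The *level* of a gadget set is $\log_b$ of its size divided by the size of a leaf. Prefix sets have levels $0,\dots,B-1$. Pattern sets have levels $B,\dots,B+g-1$. Targets have level $\ell=B+g$. We will use:

**(V)** Prefix sets of the same cell with different versions intersect, and neither contains the other.

**Nodes.** The nodes of *stage* $i\in[M]$ are the subsets of $\Omega^M$ of the form
$$I_1\times\dots\times I_{i-1}\times P\times T_{u_{i+1}}\times\dots\times T_{u_M},$$
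where $I_1,\dots,I_{i-1}$ are leaves and $P$ is any gadget set. Equal sets are the same node, so the bottom of stage $i$ is the top of stage $i+1$.

The level of a node is the sum of the levels of its factors, and it determines each of them. Levels range from $0$ to $L=M\ell$. We scale sizes so that a node of level $j$ has $|v|=b^j$.

A node is a *core node* if $P$ is a prefix set with $|s|\ge2$, and a *pattern node* if $P$ is a pattern set. The core nodes fill $M(B-1)$ *core levels*, including level $0$. Every cell has as many versions as owners, so all core levels have the same total size, which we call $W$. For each $u$, label and interval length, the pattern sets partition $T_u$. Hence the pattern nodes have total size at most $Mg|\Sigma|W$.

**Bounded overlaps.** In C.1 and C.2, constants may depend on $k$, $\delta$ and $B$, but not on $M$ or on the instance. Let $1/\gamma$ be the number of points in a target. Containment of nodes is factorwise, and nested factors of equal level are equal. Also, each point of $\Omega$ lies in $O(1)$ gadget sets. These facts give:

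- **(G1)** If $x\not\subseteq v$, then $|x\cap v|\le(1-\gamma)|x|$.
- **(G2)** If $x,x'\subseteq v$ are at most $k$ levels below $v$ and intersect, then $|x\cap x'|\ge\gamma^2|v|$. Indeed, both agree with $v$ outside the same two factors.
- **(G3)** Each node has $O(1)$ supersets within $2\ell$ levels.

### C.2 Completeness and Soundness

**Lemma 10.** *In the YES case there is a $b$-polytree with the following structure. The nodes of level $0$ have no parents. Every other node either is partitioned by its $b$ parents, or is a pattern node whose only parent is obtained by replacing its pattern factor with a target containing it.*

*Proof.* Fix a satisfying labeling. Split $T_u$ into the $b$ pattern sets given by its label and its full list. Split the intervals repeatedly down to single cells, and then extend the prefixes one digit at a time.

The owners of each cell request all of its versions, each exactly once. So these trees are disjoint and together contain every prefix set.

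Apply these splits to the factor $P$ in every stage, and direct arcs from each part to the whole. Each node is a part of at most one whole, so the skeleton is a forest. Attach each unused pattern node by a single arc, as in the statement. ∎

A *superset parent* of $v$ is a parent that properly contains $v$. Write $\mathrm{unc}(v)=|v\setminus\bigcup\Pi_v|$.

**Lemma 11.** *For every $C$ there is $C'$, independent of $M$ and of the instance, with the following property. In the NO case, let $G$ be a $k$-polytree with $\sum_v\mathrm{unc}(v)\le CW$. Then at each core level $j$, the nodes with a superset parent have total size at least $(1-\delta)W-e_j$, where $e_j\ge0$ and $\sum_je_j\le C'W$.*

*Proof.* Apply Lemma 3 to the coverage function, whose cost is $\sum_v\mathrm{unc}(v)$. It gives $\sum_v\omega_v\le CW$ and $\int\kappa\le CW$.

**Step 1: exceptional nodes.** Put $\eta=\gamma^2b^{-k}$. Call $v$ *exceptional* if $\omega_v+\mathrm{unc}(v)\ge\eta|v|$, or if $v$ has two skeleton neighbors of higher level.

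Nodes of the first kind have total size at most $2CW/\eta$. Now add the level-$j$ nodes of the second kind, one at a time, to the forest on the levels above $j$. Each addition merges components, so there are at most $\kappa(b^j)$ such nodes. Their total size over all $j$ is at most $\sum_jb^j\kappa(b^j)\le\int\kappa\le CW$.

Call $v$ *clean* if no node contained in $v$ and within $2\ell$ levels of it is exceptional. This includes $v$ itself. By (G3), the nodes that are not clean have total size $O(CW)$.

**Step 2: partitions.** Let $v$ be a nonexceptional node with no superset parent. We show that some of its parents partition it, and that each of these is between $1$ and $k$ levels below $v$. Write
$$\omega_v=\sum_{p\in\Pi_v}\big(\min\{|p|,|v|\}-|p\cap v|\big)+\Big(\sum_{p\in\Pi_v}|p\cap v|-\big|v\cap\textstyle\bigcup\Pi_v\big|\Big).$$
Both terms are nonnegative. By (G1) and the first term, the parents that are not subsets of $v$ cover at most $\omega_v/\gamma$ of $v$. So the parents that are subsets have total size greater than $(1-b^{-k})|v|$.

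Their sizes relative to $v$ are at most $k$ negative powers of $b$. A sum of at most $k$ such powers that is below $1$ has at most $k$ nonzero base-$b$ digits, and so is at most $1-b^{-k}$. The relative sizes therefore sum to at least $1$.

Add them in decreasing order. Each partial sum is a multiple of the next term, so some partial sum equals $1$. By the same digit bound, the last term used is at least $b^{-k}$.

If two of the parents used intersected, (G2) would make the second term of $\omega_v$ at least $\gamma^2|v|>\eta|v|$. So they partition $v$.

**Step 3: disjoint trees.** Fix a stage $i<M$. Consider a family of core nodes
$$v_u=I_1\times\dots\times I_{i-1}\times Q\times T_u\times T_{u_{i+2}}\times\dots\times T_{u_M},\qquad u\in U,$$
in which only factor $i+1$ varies. Let $U^*$ be the set of $u$ for which $v_u$ is clean and has no superset parent. We will show that $|U^*|<\delta|U|$.

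For $u\in U^*$, Step 2 partitions $v_u$. Each part is nonexceptional, so its only neighbor of higher level is its child. It therefore has no superset parent, and Step 2 partitions it in turn. Continue for all nodes within $2\ell$ levels of $v_u$, a range that includes all of stage $i+1$.

Within this range, the resulting trees share no node. Indeed, following the unique higher neighbor from any of their nodes leads to its root, and all roots have the same level.

**Step 4: reading off labels.** Fix a point in every factor except factor $i+1$. This defines a line, which is a copy of $\Omega$. By (V), only one leaf inside $Q$ contains the chosen point of $Q$. Hence a node of stage $i+1$ that lies in one of our trees and meets the line is determined by its trace on the line.

In the tree of $u$, take the lowest node whose trace is all of $T_u$. The nonempty traces of its parts partition $T_u$ and have levels in $[\ell-k,\ell-1]$. They are therefore pattern sets whose intervals consist of whole copies of a cell list. Each copy contains a private cell, so they are pattern sets of $u$.

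One of these intervals includes the first copy. Let $o_u$ be a label defining that pattern set. The parts are disjoint, so by (V) all parts that meet a cell of the first copy use the version that $u$ requests there under $o_u$.

**Step 5: a collision.** Suppose $|U^*|\ge\delta|U|$. By (LC), some right vertex has $k+1$ neighbors in $U^*$ whose labels $o_u$ have distinct projections. Every family of bijections has a cell. So in some cell $c$ of the first copy, all $k+1$ of them request version $1$.

Fix a point $z$ of $c$ on the line. In each of these $k+1$ trees, the nodes containing $z$ form a chain that descends at most $k$ levels per step. The chain thus contains a node of stage $i+1$ whose trace has level in $\{0,\dots,k-1\}$. This trace is a prefix set containing $z$, and by (V) it has version $1$. There are only $k$ such nodes, so two trees share one. This contradicts Step 3.

The families $\{v_u\}$ partition each core level of each stage $i<M$. For these levels, let $e_j$ be the total size of the nodes that are not clean. For the $B-1$ core levels of stage $M$, let $e_j=W$. ∎

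### C.3 Proof of Theorem 7(a) (Binary Variables)

Take $b=2$. In the rest of the appendix, $o(1)$ refers to $M\to\infty$ with the other parameters fixed.

Give every point of $\Omega^M$ an independent bit that equals $1$ with probability $2^{-t}$. Let $X_v$ be the OR of the bits in $v$. Then $\Pr[X_v=0]=e^{-\lambda|v|}$ for some $\lambda>0$. Choose the integer $t$ so that $\bar\lambda=\lambda2^L$ satisfies $\ln(1/\bar\lambda)=\delta L+O(1)$. Then $\bar\lambda=o(1)$, and $H(X_v)$ increases with $|v|$.

We need two estimates. First, condition on all bits in $\bigcup\Pi_v$. With probability at least $e^{-\bar\lambda}$, those inside $v$ are all zero. In that case $X_v$ is the OR of the uncovered bits. Hence
$$H(X_v\mid X_{\Pi_v})\ge(1-o(1))\,\lambda\delta L\cdot\mathrm{unc}(v).\tag{7}$$

Second, let $v\subsetneq p$, and put $\rho=\Pr[X_v=1]/\Pr[X_p=1]$. Then $|v|/|p|\le\rho\le\frac12+o(1)$. With $h$ the binary entropy function, $H(X_v\mid X_p)=\Pr[X_v=1]\,h(\rho)/\rho$. The function $h(\rho)/\rho$ is decreasing and is at most $\ln(e/\rho)$. Therefore
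$$(2\ln2-o(1))\,\lambda|v|\le H(X_v\mid X_p)\le\lambda|v|\ln\big(e|p|/|v|\big).\tag{8}$$

**YES case.** In the polytree of Lemma 10, the partitioned nodes cost nothing. Level $0$ costs $(1+o(1))\lambda W\ln(1/\lambda)$, and (8) bounds the cost of the unused pattern nodes. The total is at most
$$\lambda WM\big[(\ln2+\delta)(B+g)+g(g+1)|\Sigma|+o(1)\big].$$

**NO case.** We claim that every $k$-polytree costs at least
$$\lambda WM\big[2\ln2\,(1-\delta)(B-1)-o(1)\big].$$
This is clear if its cost exceeds $2\lambda WL$. Otherwise (7) gives $\sum_v\mathrm{unc}(v)\le3W/\delta$ for large $M$, so Lemma 11 applies. By (8) and Lemma 3 for entropy, each node with a superset parent has waste at least $(2\ln2-o(1))\lambda|v|$. Summing over the core levels proves the claim.

As $M\to\infty$ and then $B\to\infty$, the ratio of the two bounds tends to $2(1-\delta)\ln2/(\ln2+\delta)$. So we can fix $\delta$, then $B$, then $M$, to make the ratio exceed $2-\varepsilon$.

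**The data set.** With these constants fixed, there are polynomially many variables. Each depends on a bounded number of independent fair bits. Thus any $k+1$ variables depend on at most some constant number $K$ of bits.

An exactly $K$-wise independent sample space of polynomial size can be constructed deterministically in polynomial time (Alon et al., 1986). List one row of data for each of its points. Every $k+1$ variables keep their joint law, so every $k$-polytree keeps its cost. ∎

### C.4 Proof of Theorem 7(b) (General Alphabets)

Take $b=k$, and put
$$m=\Big\lceil\frac{MB}{k\ln(1/\delta)}\Big\rceil,\qquad\theta=1-\frac1{km}.$$
Then $\theta^{MB}=\delta+o(1)$. In $\mathbb F_2^{[k]\times[m]}$, let $F_t$ consist of the vectors supported on $\{t\}\times[m]$. Let $F_*$ consist of the even-weight vectors.

Over each $M$-tuple of cells, a node $v$ is either empty or a subcube of $[k]^{dBM}$. To a subcube, associate the tensor product with a factor $F_t$ for each digit fixed to $t$ and a factor $F_*$ for each free digit. Let $E_v$ be the direct sum of these products over the tuples of cells. The ambient coordinates are $\Omega^M\times[m]^{dBM}$, and $E_v$ is supported on those over $v$. As in B.3, let $X_v$ be the restriction to $E_v$ of one uniformly random linear functional.

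Freeing a digit multiplies size by $k$ and dimension by $k\theta$. So a node of level $j$ has $H(X_v)=\tau_j|v|$ with $\tau_j=\tau_0\theta^{n_j}$. Here $n_j\le MB$ is the number of digits freed between level $0$ and level $j$. Entropy is nondecreasing in the level. On the core levels, $n_j$ takes each value in $\{0,\dots,MB-1\}$ that is not $-1$ modulo $B$, exactly once.

The analogue of (7) is
$$H(X_v\mid X_{\Pi_v})\ge\tau_j\cdot\mathrm{unc}(v).\tag{9}$$
To prove it, note that the parents' subspaces vanish on the uncovered coordinates. So the left side, in bits, is at least the dimension of the projection of $E_v$ onto those coordinates. Each tensor product in $E_v$ is invariant under a transitive group of permutations of its support. Choose a set of coordinates onto which it projects bijectively, and average this set over the group. This shows that any fraction of the coordinates carries at least the same fraction of the dimension, which gives (9).

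Now let $v$ be a core node and let $v\subsetneq p$. The last digit of the prefix of $v$ is fixed in $v$ and free in $p$, because pattern sets fix only first digits. Since $\dim(F_t\cap F_*)=m-1$,
$$H(X_v\mid X_p)\ge H(X_v)/m.\tag{10}$$
For an unused pattern node and its parent in Lemma 10, exactly one digit is freed in each subcube. Its conditional entropy is therefore exactly $H(X_v)/m$.

**YES case.** Since $F_*\subseteq\bigoplus_tF_t$, the partitioned nodes of Lemma 10 cost nothing. The total cost is at most
$$\tau_0W\Big(1+\frac{Mg|\Sigma|}{m}\Big)\le\tau_0W\Big(1+\frac{kg|\Sigma|\ln(1/\delta)}{B}\Big).$$

**NO case.** Consider a $k$-polytree of cost at most $k\tau_0W$. By (9), $\sum_v\mathrm{unc}(v)\le2kW/\delta$ for large $M$. By Lemma 11, Lemma 3 and (10), its cost is at least
$$\frac1m\sum_{j\text{ core}}\tau_j\big((1-\delta)W-e_j\big)\ge\tau_0W\Big[(1-\delta)\Big(1-\frac1B\Big)k\,(1-\theta^{MB})-\frac{C'}m\Big].$$
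Here we used $\sum_{i<MB}\theta^i=km(1-\theta^{MB})$, and the fact that the core levels omit only the smallest term in each block of $B$ terms. Polytrees of cost above $k\tau_0W$ satisfy this bound trivially.

As $M\to\infty$ and then $B\to\infty$, the ratio of the two bounds tends to $k(1-\delta)^2$. Fix $\delta$, then $B$, then $M$, to make it exceed $k-\varepsilon$. Each variable now has a bounded alphabet and depends on a bounded number of fair bits. The data set is produced as in C.3. ∎
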